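# Halpern-type flows and doubly nonlinear equations without solutions in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Halpern-type proximal method in a Banach space is an implicit discretization of the equation $(Jx)'+Ax+\varepsilon(t)(Jx-Ju)=0$, where $J$ is the duality mapping and $A$ is monotone. We show that this equation can have no local solution in $L^p(0,1)$, $1<p<\infty$, $p\ne2$. For every initial value $x_0\neq0$ there is a convex function $f$, whose gradient is Hölder continuous of every order less than one on bounded sets, such that there is no solution for $A=\nabla f$. This holds for every bounded coefficient $\varepsilon$, zero included, and every anchor $u\in\mathbb Rx_0$. For $p<2$ the gradient cannot be Lipschitz. For $p>2$ the function can be of class $C^\infty$ if $x_0$ vanishes on a set of positive measure, and $A$ can instead be bounded, linear and skew if the anchor may move. We also show that, for an increasing bi-Lipschitz $C^1$ function $\beta$, the equation $\beta(x)'+\nabla f(x)=0$ in $L^2(0,1)$ is solvable for all convex $C^1$ potentials and all initial values only if $\beta$ is affine.

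**MSC:** 47H05; 47J25; 47J35; 34G20

**Keywords:** Halpern-type method; maximal monotone operator; duality mapping; doubly nonlinear equation; mirror flow; sweeping process

## 1 Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space, $J:E\to E^*$ its normalized duality mapping, and $A$ a maximal monotone operator from $E$ to $E^*$. Building on Kohsaka and Takahashi [1] and Nilsrakoo and Saejung [2], Wu and Cheng [3] studied a Halpern-type method with moving anchors $u_n$. Without its fixed point constraint, the method reads

$$Jx_{n+1}+r_{n+1}Ax_{n+1}\ni\alpha_nJu_n+(1-\alpha_n)Jx_n. \tag{1.1}$$

It converges strongly if $A^{-1}0\ne\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf r_n>0$ and $\{u_n\}$ converges. No compactness is needed. For single-valued $A$, taking $r_n=r$ and $\alpha_n=r\varepsilon(nr)$ exhibits (1.1) as an Euler scheme for

$$\frac{d}{dt}Jx(t)+Ax(t)+\varepsilon(t)\bigl(Jx(t)-Ju(t)\bigr)=0,\qquad x(0)=x_0. \tag{1.2}$$

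For $u=0$ this is a continuous regularization method for minimal-norm solutions (see [4]). For $\varepsilon=0$ and $A=\nabla f$ it is the mirror flow of Nemirovsky and Yudin [5].

In a Hilbert space, monotonicity alone produces the flow, by the theorem of Kōmura [6] (see [7]). The anchored flow is a standard tool there [8]. Crandall and Liggett [9] extended the generation theory to accretive operators in Banach spaces. For monotone operators, however, (1.2) is a doubly nonlinear equation. The general existence theorems for such equations, due to Grange and Mignot [10], DiBenedetto and Showalter [11], Colli and Visintin [12] and Mielke *et al.* [13], contain a compactness assumption. For rate-independent problems, Mielke and Theil [14] could replace compactness by uniform convexity and $C^3$ smoothness of the energy. Failure of uniqueness is well known [11, 15]. So is the failure of Peano's theorem for general continuous vector fields in infinite dimensions [16, 17]. We know of no earlier example in which (1.2) is unsolvable for a continuous monotone operator.

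Since (1.1) needs no compactness, it is natural to ask whether (1.2) can do without it too. We show that it cannot, even for gradients of convex functions. Let $E=L^p(0,1)$ with $p\neq2$, and let $x_0\ne0$.

- There is a convex $f$, with gradient Hölder continuous of every order less than one on bounded sets, such that (1.2) with $A=\nabla f$ has no local solution for any bounded $\varepsilon$ and any constant $u\in\mathbb Rx_0$. If $p>2$ and $x_0$ vanishes on a set of positive measure, $f$ can be of class $C^\infty$ (Theorem 3.2).
- If $p>2$ and $\varepsilon$ is smooth and positive, existence fails for a bounded linear skew operator and a suitable moving anchor (Theorem 3.3).

The construction also applies in $L^2$ to every nonaffine increasing bi-Lipschitz $C^1$ nonlinearity under the time derivative. It yields an unsolvable rate-independent problem whose energy is strongly convex with Lipschitz gradient. Our operators depend on $x_0$ and are nonlocal, so the results do not concern differential operators.

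Three ingredients are borrowed. Forcing a supposed solution into ever higher coordinates goes back to Yorke [16] and Godunov [17]. Parametric amplification on shrinking time intervals was used for wave equations by Colombini *et al.* [18]. Turning a vector by many small projections is familiar from Hundal [19]. The new point is that the nonlinearity of $J$ supplies the amplification, so the driving operator can be monotone.

Section 2 collects notation and three lemmas. Section 3 proves the nonexistence theorems and their applications. Section 4 gives solvable examples which show that the main restrictions are necessary.

## 2 Preliminaries

All spaces are real, $(\Omega,\mu)$ is a $\sigma$-finite measure space, $1<p<\infty$, and $1/p+1/q=1$. We write $|z|$ for the norm of $\ell^2$ and $\{e_j\}$ for its unit vector basis. The closed span of $\{e_j:j\ge k\}$ is $H_k$, and $P_k$ is the orthogonal projection onto it. We also put

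$$I_k=\Bigl[\frac1{k+1},\frac1k\Bigr],\qquad \Delta_k=\frac1{k(k+1)},\qquad \sigma_k(\tau)=\Delta_k^{-1}\Bigl(\tau-\frac1{k+1}\Bigr).$$

Our operators $A$ are continuous and bounded on bounded sets. A *local solution* of (1.2) is a bounded measurable function $x:[0,t_0]\to E$, for some $t_0>0$, that satisfies the equation in integrated form. Then $Jx$ is Lipschitz and $x$ is continuous. The same convention applies to the variants of (1.2) below. We use two standard facts.

- (p1) In $L^p$ one has $Jx=\|x\|^{2-p}|x|^{p-2}x$, and $J^{-1}$ is the duality mapping of $L^q$.
- (p2) Every atomless probability space carries independent standard Gaussian variables $G_1,G_2,\dots$. For $z\in\ell^2$, the variable $G(z)=\sum z_jG_j$ is Gaussian with variance $|z|^2$. Hence $\|G(z)\|_q=c_q|z|$.

We consider functions $\gamma:\mathbb R\to\mathbb R$ with the following properties.

- (g1) $\gamma$ is continuous and nondecreasing, $|\gamma(r)|\le C(1+|r|^{q-1})$, and $\xi\mapsto\gamma(\xi)$ maps $L^q$ continuously into $L^p$.
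- (g2) $\gamma$ is $C^1$ with $\gamma'>0$ on an open set $O$, which contains points $b_-,b_+$ with $m_-:=\gamma'(b_-)<m_+:=\gamma'(b_+)$.

The last requirement in (g1) is automatic when $\mu$ is finite. For $q\ne2$ and any $\mu$, the function $\gamma(r)=|r|^{q-2}r$ satisfies both conditions, with $O=(0,\infty)$ and $b_-=1$.

**Lemma 2.1** *Assume (g1) and (g2). There is a continuous function $m:O\times[0,\infty)\to(0,\infty)$ with $m(b,0)=\gamma'(b)$ such that*

$$\mathbb E\bigl[\gamma(b+G(z))G_j\bigr]=m(b,|z|)\,z_j\qquad(b\in O,\ z\in\ell^2,\ j\geq1).$$

*If $\gamma(r)=|r|^{q-2}r$ and $q<2$, then $m(b,r)\le C\min\{|b|^{q-2},r^{q-2}\}$.*

*Proof* Put $Q(b,y)=(\gamma(b+y)-\gamma(b))/y$ and $Q(b,0)=\gamma'(b)$. This function is continuous and nonnegative on $O\times\mathbb R$, and positive at $y=0$. It is polynomially bounded in $y$, locally uniformly in $b$. Therefore $m(b,r)=\mathbb E[G_1^2Q(b,rG_1)]$ is continuous and positive.

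For $z\ne0$, the variable $G_j-z_j|z|^{-2}G(z)$ is centered and independent of $G(z)$, which gives the identity. For $z=0$ both sides vanish. In the last case of the lemma, $Q(b,y)\le C(|b|+|y|)^{q-2}$, and the bound follows. $\square$

For a bounded measurable $2\times2$ matrix function $B$ on $[\frac13,\frac23]$, let $\|B\|$ be the largest $L^\infty$ norm of an entry. Its *gain* is $\Gamma(B)=y_2(\frac23)$, where $y'=By$ and $y(\frac13)=(1,0)$.

**Lemma 2.2** *Let $0<m_-<m_+$.*

(1) *There are numbers $a_i,a_i'\ge0$ with $a_1a_1'>0$, nonzero functions $0\le\chi_i\in C_c^\infty(\frac13,\frac23)$ for $1\le i\le n$, and constants $\delta_0>0$, $\Gamma_0>1$ such that $\Gamma(B)\ge\Gamma_0$ whenever $\|B-B_0\|\le\delta_0$, where*

$$B_0=\sum_{i=1}^n\chi_i\begin{pmatrix}-a_i^2m_+&a_ia_i'm_-\\ a_ia_i'm_+&-a_i'^2m_-\end{pmatrix}.$$

(2) *If $B_{12},B_{21}\ge0$, then $\Gamma(B)\ge e^{-\|B\|}\int_{1/3}^{2/3}B_{21}$.*

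*Proof* (1) Choose $n\ge2$ with $\sqrt{m_+/m_-}\,\cos^n(\pi/2n)>1$. Put $\varphi_i=i\pi/2n$, $a_i=m_+^{-1/2}\sin\varphi_i$ and $a_i'=m_-^{-1/2}\cos\varphi_i$. Let the $\chi_i$ have successive disjoint supports and a common integral $K$.

In the variable $Y=(\sqrt{m_+}\,y_1,\sqrt{m_-}\,y_2)$, the system $y'=B_0y$ becomes

$$Y'=-\sum_i\chi_i\,\langle Y,\mathbf n_i\rangle\mathbf n_i,\qquad \mathbf n_i=(\sin\varphi_i,-\cos\varphi_i).$$

As $K\to\infty$, its propagator across the support of $\chi_i$ tends to the orthogonal projection onto $\mathbb R(\cos\varphi_i,\sin\varphi_i)$. Thus $\Gamma(B_0)\to\sqrt{m_+/m_-}\,\cos^n(\pi/2n)$. Fix $K$ with $\Gamma(B_0)>1$ and use continuous dependence on $B$.

(2) The system preserves the positive quadrant. Hence $y_1'\ge-\|B\|y_1$ and $y_2'\ge B_{21}y_1-\|B\|y_2$. Integrating these inequalities gives the bound. $\square$

Both constructions of Section 3 end in the following contradiction.

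**Lemma 2.3** *Let $0<\delta<1<\Gamma$. There are no vectors $Z_k\in H_k$ and numbers $\Gamma_k$, defined for all large $k$, such that*

- (i) $Z_k=\Gamma_kZ_{k+1}+k^{-2}e_k+o(k^{-2})$ *in $\ell^2$;*
- (ii) $\Gamma_k\ge\delta$;
- (iii) $\Gamma_k\ge\Gamma$ *whenever* $|Z_{k+1}|\le\delta$.

*Proof* Suppose that they exist. The $k$th coordinate of (i) gives $|Z_k|\ge k^{-2}/2$ for large $k$. Applying $P_{k+1}$ to (i) then gives $|Z_k|\ge(\Gamma_k-o(1))|Z_{k+1}|$. Put $\Gamma'=(1+\Gamma)/2$. For all large $k$ we thus have $|Z_k|\ge\frac\delta2|Z_{k+1}|$, and also $|Z_k|\ge\Gamma'|Z_{k+1}|$ if $|Z_{k+1}|\le\delta$.

If $|Z_k|\le\delta^2/2$ for one such $k$, then $|Z_{k+1}|\le\delta$, and so $|Z_{k+1}|\le|Z_k|/\Gamma'$. By induction $|Z_j|$ decays exponentially, contrary to $|Z_j|\ge j^{-2}/2$. Hence $|Z_k|>\delta^2/2$ for all large $k$, and

$$\left|\frac{Z_k}{|Z_k|}-\frac{Z_{k+1}}{|Z_{k+1}|}\right|\le\frac{2|Z_k-\Gamma_kZ_{k+1}|}{|Z_k|}=O(k^{-2}).$$

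So $Z_k/|Z_k|$ converges to a unit vector of $\bigcap_kH_k=\{0\}$, which is absurd. $\square$

## 3 Nonexistence theorems

We first treat a general superposition operator. The scalar factor $\kappa$ in the statement will absorb the normalization in (p1).

**Theorem 3.1** *Assume (g1) and (g2). Let $\xi_0\in L^q$ equal $b_-$ on an atomless set of positive measure. Then there is a convex $C^1$ function $f:L^p\to\mathbb R$ with the following properties.*

(1) *$f$ attains its minimum, and $\nabla f$ is $\alpha$-Hölder continuous on bounded sets for every $\alpha\in(0,1)$.*

(2) *For every $t_0>0$, every $c\in\mathbb R$, every bounded measurable $\varepsilon$ and every Lipschitz function $\kappa$ with $\kappa(0)=1$, the problem*

$$\xi'+\nabla f(x)+\varepsilon(t)(\xi-c\xi_0)=0,\qquad x=\kappa(t)\gamma(\xi),\qquad\xi(0)=\xi_0 \tag{3.1}$$

*has no Lipschitz solution $\xi:[0,t_0]\to L^q$.*

*If in addition $p>2$, $\gamma(r)=|r|^{q-2}r$, and $\xi_0$ vanishes on an atomless set of positive measure, then $f$ can be taken of class $C^\infty$.*

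The idea is as follows. Small sets $\Omega_k$ carry Gaussian fluctuations of $\xi$. During $I_k$, the fluctuation is transferred from $\Omega_{k+1}$, where $\gamma$ has the larger slope, to $\Omega_k$, where it has the smaller slope. The transfer dissipates energy but increases the amplitude. The mean of $\xi$ on $\Omega_k$ is then shifted to the larger slope, and a small new Gaussian component is added. Older components dominate newer ones, and there is no oldest one.

*Proof* We call the general situation Case 1 and the situation of the last sentence of the theorem Case 2. Put $x_0=\gamma(\xi_0)$.

*Step 1. A time-dependent potential.* Take the data of Lemma 2.2 and fix $\lambda>1$ with $(\lambda^2-1)\|B_0\|\le\delta_0/2$. Choose nonnegative functions $\chi_0\in C_c^\infty(0,\frac13)$ and $\chi_{n+1}\in C_c^\infty(\frac23,1)$, each with integral one.

Choose disjoint atomless sets $\Omega_0$ and $\Omega_k$, $k\ge k_0$, with $0<\mu(\Omega_0)<\infty$ and $\mu(\Omega_k)=k^{-8q}$. We require $\xi_0=b_-$ on $\Omega_0$. The other choices depend on the case.

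| | $\xi_0$ on $\Omega_k$ | $\rho_k$ | $b'$ | $\psi(\theta)$, $\theta\in\ell^2$ |
|---|---|---|---|---|
| Case 1 | $b_-$ | $1$ | $0$ | $\sqrt{1+\lvert\theta\rvert^2}-1$ |
| Case 2 | $0$ | $\lambda^{-k}$ | $b_-$ | $\frac12\lvert\theta\rvert^2$ |

Thus $\nabla\psi(\theta)=\omega(\theta)\theta$, where $\omega(\theta)=(1+|\theta|^2)^{-1/2}$ in Case 1 and $\omega=1$ in Case 2.

Let $G_{k,j}$, $j\geq1$, be independent standard Gaussian variables for the normalized measure on $\Omega_k$, extended by zero. Define $U_k:\ell^2\to L^q$, weights $w_k$, and linear maps $\Theta_k$, $L_k$, $\theta_{k,i}$ on $L^p$ by

$$U_kz=\lambda^{-k}\sum_jz_jG_{k,j},\qquad w_k=\mu(\Omega_k)\rho_k^{q-2}\lambda^{-2k},\qquad\Theta_k=w_k^{-1}U_k^*,$$

$$L_kx=\rho_k\int_{\Omega_k}x\,d\mu,\qquad\theta_{k,i}(x)=P_{k+1}\bigl(a_i\Theta_{k+1}x-a_i'\Theta_kx\bigr).$$

Then $\|U_kz\|=c_q\lambda^{-k}k^{-8}|z|$ and $\|L_k\|=\rho_kk^{-8}$. The ratio $\pi_k=w_k/w_{k+1}$ has a limit in $[1,\lambda^2]$.

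With all the $\chi_i$ evaluated at $\sigma_k(\tau)$, put

$$V_k(\tau,x)=\frac1{\Delta_k}\Bigl[-\bigl(b'\chi_0+(b_+-b_-)\chi_{n+1}\bigr)L_kx-\frac{\chi_{n+1}}{k^2}\langle x,U_ke_k\rangle+w_k\sum_{i=1}^n\chi_i\,\psi(\theta_{k,i}(x))\Bigr].$$

These functions are convex in $x$ and have disjoint supports in $\tau$. Their gradients in $x$ are given by

$$\begin{aligned}\Delta_k\nabla V_k={}&-\rho_k\bigl(b'\chi_0+(b_+-b_-)\chi_{n+1}\bigr)1_{\Omega_k}-k^{-2}\chi_{n+1}U_ke_k\\&+\sum_{i=1}^n\chi_i\,(\pi_ka_iU_{k+1}-a_i'U_k)\nabla\psi(\theta_{k,i}(x)).\end{aligned} \tag{3.2}$$

Let $V=\sum_{k\ge k_0}V_k$. Let $h$ take the values $1$ and $-1$ on two halves of $\Omega_0$ of equal measure, and vanish elsewhere. Put $s(x)=\langle x,h\rangle$, so that $s(x_0)=0$, and

$$N(x)=s(x)^2+\sum_{k\ge k_0}k^{14}\bigl(|L_kx|^2+d_k|U_k^*x|^2\bigr).$$

Here $d_k=1$ in Case 1 and $d_k=1/w_k\geq1$ in Case 2. In both cases $d_k\|U_k\|^2$ decays exponentially; in Case 2 this uses $q<2$. So $N$ is a continuous nonnegative quadratic form on $L^p$. Each derivative in $\tau$ costs a factor $\Delta_k^{-1}$, and therefore

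$$|\partial_\tau^jV_k(\tau,x)|\le Ck^{2j-5}(1+N(x)),\qquad j=0,1,2. \tag{3.3}$$

The constant $C$ does not change if we discard finitely many terms of $V$ and $N$. By increasing $k_0$ we can thus arrange that $N(x_0)<\frac12$ and that $|\partial_\tau^2V|\le\frac12$ wherever $N<3$.

By (3.2), $\nabla V_k$ and $\partial_\tau\nabla V_k$ are $O(k^{-4})$ for bounded $x$. Together with (3.3), this shows that $V$ and $\partial_\tau V$ are $C^1$, with bounded derivatives for bounded $x$.

In Case 1, $\nabla\psi$ is bounded and Lipschitz. The $\alpha$-Hölder constant of $\nabla V_k(\tau,\cdot)$ is therefore at most $Ck^2\|U_k\|\,\|\Theta_k\|^\alpha$. This is a constant times a power of $k$ times $\lambda^{-(1-\alpha)k}$, so it is bounded in $k$.

In Case 2, $V_k$ is a polynomial of degree at most two in $x$. Its coefficients, and each of their derivatives in $\tau$, decay exponentially in $k$. So $V$ is $C^\infty$ and $\nabla V(\tau,\cdot)$ is Lipschitz, uniformly in $\tau$.

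*Step 2. The function $f$.* Let $v=1/(m_-\mu(\Omega_0))$ and

$$f_0(x)=\max_{\tau\in\mathbb R}\Bigl\{\tau s(x)-\frac{\tau^2}2+V(\tau,x)\Bigr\}-v\,s(x).$$

As a supremum of convex functions, $f_0$ is convex. By (3.3), $f_0\le C(1+N)$. On the open convex set $\{N<3\}$ the expression in braces is strongly concave in $\tau$. Its unique maximizer $\tau(x)$ satisfies

$$\tau(x)=s(x)+\partial_\tau V(\tau(x),x),\qquad\nabla f_0(x)=(\tau(x)-v)h+\nabla V(\tau(x),x). \tag{3.4}$$

Indeed, by the implicit function theorem, $\tau(\cdot)$ is $C^1$ on $\{N<3\}$ and Lipschitz on its bounded subsets, and it is $C^\infty$ in Case 2. Hence $f_0$ has the asserted regularity on $\{N<3\}$. Moreover $\tau(x_0)=0$, $f_0(x_0)=0$ and $\nabla f_0(x_0)=-vh\ne0$.

We now modify $f_0$ away from $x_0$. Choose $x_1$ with $N(x_1)<\frac12$ and $f_0(x_1)=-3\eta<0$. Let $\varphi$ be a smooth convex function that equals $\max\{r,0\}$ for $|r|\ge\eta$, and put $M(a,b)=a+\varphi(b-a)$. This function is smooth, convex and nondecreasing in each variable. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge\eta$.

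Take $\Lambda\ge6\eta$ so large that $\Lambda(N-1)\ge f_0+\eta$ on $\{N\ge2\}$. Define

$$f=M\bigl(f_0,\ M(-2\eta,\Lambda(N-1))\bigr).$$

Then $f$ is convex, $f=f_0$ near $x_0$, and $f\ge-2\eta=f(x_1)$. On $\{N>2\}$ it equals $\Lambda(N-1)$, and on $\{N<3\}$ it is as regular as $f_0$. Since $N$ is Lipschitz on bounded sets, this proves (1) and the smoothness assertion.

*Step 3. The clock.* Suppose that $\xi$ solves (3.1). From now on constants may depend on this solution. The function $x(t)$ is continuous, so after decreasing $t_0$ we may compute $\nabla f(x(t))$ from (3.4). Write $\tau(t)=\tau(x(t))$ and $s(t)=s(x(t))$. Variation of constants gives

$$\xi(t)=\nu(t)\xi_0-\int_0^t\exp\Bigl(-\int_{t'}^t\varepsilon\Bigr)\nabla f(x(t'))\,dt', \tag{3.5}$$

where $\nu$ is Lipschitz and $\nu(0)=1$.

On $\Omega_0$ this reads $\xi=\nu b_-+yh$, where $y(0)=0$ and $y'=v-\tau-\varepsilon y$. Hence

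$$s(t)=\tfrac12\mu(\Omega_0)\,\kappa\,\bigl[\gamma(\nu b_-+y)-\gamma(\nu b_--y)\bigr].$$

The derivatives $\kappa'$ and $\nu'$ are bounded, and $\gamma$ is $C^1$ near $b_-$. So $s$ is Lipschitz near zero, and $s'(t)=1+o(1)$ almost everywhere as $t\to0$. By (3.3) and (3.4), $|\tau-s|\le C|\tau|^3$, and thus $\tau=s+O(s^3)$.

For large $k$, let *stage $k$* be the time interval near zero on which $s(t)\in I_k$. Stage $k+1$ precedes stage $k$. We parametrize stage $k$ by $\sigma=\sigma_k(s(t))\in[0,1]$. As $k\to\infty$,

$$dt=(1+o(1))\Delta_k\,d\sigma,\qquad\sigma_k(\tau(t))=\sigma+O(1/k). \tag{3.6}$$

The $\chi_i$ have compact supports in their respective thirds of $(0,1)$. For large $k$, therefore, only $V_k$ contributes to $\nabla V$ during stage $k$. The term with $\chi_0$ acts only in the first third of the stage, those with $\chi_1,\dots,\chi_n$ only in the middle third, and those with $\chi_{n+1}$ only in the last third.

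*Step 4. The equations on $\Omega_k$.* By (3.2) and (3.5),

$$\xi(t)=\rho_kb_k(t)+U_kz_k(t)\quad\text{on }\Omega_k,\qquad b_k(t)\in\mathbb R,\quad z_k(t)\in H_k,$$

and $z_k=0$ until the middle third of stage $k$. Let $Z_k$ be the value of $z_k$ at the end of stage $k$. During stage $k$,

$$\begin{aligned}z_{k+1}'&=-\varepsilon z_{k+1}-\Delta_k^{-1}\pi_k\sum_{i=1}^n\chi_ia_i\nabla\psi(\theta_{k,i}),\\ z_k'&=-\varepsilon z_k+\Delta_k^{-1}\sum_{i=1}^n\chi_ia_i'\nabla\psi(\theta_{k,i})+\Delta_k^{-1}k^{-2}\chi_{n+1}e_k.\end{aligned} \tag{3.7}$$

Integrate the first term of (3.2), using (3.5) and (3.6). This shows that, throughout the middle third of stage $k$,

$$b_k=b_-+o(1),\qquad b_{k+1}=b_++o(1). \tag{3.8}$$

On that third, Lemma 2.1 gives for $j=k,k+1$

$$\Theta_jx=m_jz_j,\qquad m_j=\kappa\,m\bigl(b_j,\lambda^{-j}\rho_j^{-1}|z_j|\bigr). \tag{3.9}$$

In Case 2 we have used the homogeneity of $\gamma$. Note that $\lambda^{-j}\rho_j^{-1}\le1$.

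Let $R_k$ be the maximum of $1+|z_k|+|z_{k+1}|$ over stage $k$. We claim that $\{R_k\}$ is bounded. On the middle third we have $|\nabla\psi(\theta_{k,i})|\le CR_k^\vartheta$. Here $\vartheta=0$ in Case 1, and $\vartheta=q-1<1$ in Case 2 by Lemma 2.1. Integration of (3.7) gives

$$R_k\le2|Z_{k+1}|+CR_k^\vartheta,\qquad|Z_k|\le CR_k^\vartheta.$$

Hence $R_k\le C'R_{k+1}^\vartheta$ with some $C'\geq1$. Also $\log R_k=O(k)$, because $\|U_kz_k\|\le2\|\xi\|$. Iterating,

$$\log R_k\le\frac{\log C'}{1-\vartheta}+\vartheta^j\log R_{k+j},$$

and letting $j\to\infty$ proves the claim.

*Step 5. The recursion.* On the middle third of stage $k$, both $z_k$ and $z_{k+1}$ lie in $H_{k+1}$. So $\theta_{k,i}=a_im_{k+1}z_{k+1}-a_i'm_kz_k$ there. By (3.7), every coordinate of $\exp(\int_0^t\varepsilon)(z_{k+1},z_k)$, as a function of $\sigma$, solves one and the same linear system. Its matrix is

$$B_k=\frac1{s'}\sum_{i=1}^n\chi_i(\sigma_k(\tau))\,\omega(\theta_{k,i})\begin{pmatrix}-\pi_ka_i^2m_{k+1}&\pi_ka_ia_i'm_k\\ a_ia_i'm_{k+1}&-a_i'^2m_k\end{pmatrix}.$$

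Recall that $z_k=0$ at the beginning of this third. Taking the other two thirds into account, we obtain

$$Z_k=\Gamma_kZ_{k+1}+(1+o(1))k^{-2}e_k,\qquad\Gamma_k=(1+o(1))\Gamma(B_k).$$

By (3.8), (3.9) and the bound on $R_k$, the quantities $m_k$, $m_{k+1}$ and $\omega(\theta_{k,i})$ lie between positive constants. Thus $\|B_k\|$ is bounded and $\int(B_k)_{21}$ is bounded away from zero. Lemma 2.2(2) bounds $\Gamma_k$ away from zero.

Suppose that $|Z_{k+1}|\le\delta$. Since $\|B_k\|$ is bounded, $|z_k|+|z_{k+1}|\le C\delta$ on the middle third. For small $\delta$ and large $k$, the quantities $m_{k+1}$, $m_k$ and $\omega(\theta_{k,i})$ are then as close as we wish to $m_+$, $m_-$ and $1$. By (3.6) and the choice of $\lambda$, we get $\|B_k-B_0\|\le\delta_0$. Lemma 2.2(1) now gives $\Gamma_k\ge(1+\Gamma_0)/2$.

For small $\delta$, conditions (i)–(iii) of Lemma 2.3 are therefore satisfied. This contradiction proves (2). $\square$

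We now return to (1.2).

**Theorem 3.2** *Let $E=L^p(\mu)$ with $p\ne2$, and let $x_0\in E$ be nonzero on an atomless set of positive measure. In $L^p(0,1)$ this just means $x_0\ne0$.*

*There is a convex $C^1$ function $f$ with property (1) of Theorem 3.1 such that (1.2) with $A=\nabla f$ has no local solution, for any bounded measurable $\varepsilon$ and any constant anchor $u\in\mathbb Rx_0$. If $p>2$ and $x_0$ also vanishes on an atomless set of positive measure, $f$ can be taken of class $C^\infty$.*

*The same assertions hold with $|x|^{p-2}x$ in place of $Jx$.*

*Proof* Let $S=\{x_0\ne0\}$, and put $W=x_0$ on $S$ and $W=1$ elsewhere. The map $x\mapsto x/W$ is a linear isometry onto $L^p(|W|^p\mu)$, and such isometries intertwine duality mappings. So we may assume that $x_0=1_S$.

Apply Theorem 3.1 with $\gamma(r)=|r|^{q-2}r$, $b_-=1$ and $\xi_0=1_S$. Multiply the resulting function by $\|x_0\|^{2-p}$ to obtain $f$. Suppose that $x$ solves (1.2) with $u=cx_0$, and put

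$$\xi=\|x_0\|^{p-2}Jx,\qquad\kappa=\bigl(\|x\|/\|x_0\|\bigr)^{2-q}. \tag{3.10}$$

By (p1), $x=\kappa\gamma(\xi)$. Since $\|x\|=\|Jx\|$, the function $\kappa$ is Lipschitz near zero. Hence $\xi$ solves (3.1), which is impossible. For the last assertion, use the function of Theorem 3.1 itself and $\kappa=1$. $\square$

When the anchor is allowed to move, as it is in (1.1), a linear operator suffices for $p>2$.

**Theorem 3.3** *Let $E=L^p(0,1)$ with $p>2$, and let $x_0\ne0$. There is a bounded linear operator $A:E\to E^*$, with $\langle x,Ax\rangle=0$ for all $x$, that has the following property. For every $\varepsilon\in C^\infty[0,\infty)$ there is $g\in C^\infty([0,\infty);E^*)$, equal to $\varepsilon Jx_0$ for $t\ge1$, such that*

$$\frac d{dt}Jx+Ax+\varepsilon(t)Jx=g(t),\qquad x(0)=x_0$$

*has no local solution. If $\varepsilon>0$, this is (1.2) with the eventually constant anchor $u=J^{-1}(g/\varepsilon)$.*

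*Proof* As before, we pass to $x_0=1_S$ in an atomless space $L^p(\mu)$ and use the variables (3.10). This only multiplies $A$ and $g$ by a positive constant.

Partition $S$ into sets $\Omega_k$, $k\ge1$, with $\mu(\Omega_k)=2^{-k}\mu(S)$. Define $U_k$ as in Step 1 with $\lambda=2$, and put $w_k=2^{-qk}\mu(\Omega_k)$. Then $\|U_kz\|=c_qw_k^{1/q}|z|$. Let $K=9/(q-1)$ and

$$A=K\sum_{k\ge1}\frac{U_{k+1}P_{k+1}U_k^*-U_kP_{k+1}U_{k+1}^*}{\Delta_kw_{k+1}}.$$

Each term is skew and has norm $O(k^2w_k^{2/q-1})$. Since $q<2$, the series converges in operator norm.

Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac13,\frac23]$. Put $\zeta_1=1$, $\zeta_{k+1}(t)=2^{-(k+1)\chi(\sigma_k(t))}$ and $\zeta=\sum_k\zeta_k1_{\Omega_k}$. With $\chi_0$ as in Step 1, let

$$g=\zeta'+\varepsilon\zeta+\sum_k\Delta_k^{-1}k^{-2}\chi_0(\sigma_k(t))\,U_ke_k.$$

Each time derivative of the coefficients grows at most polynomially in $k$, while $\mu(\Omega_k)$ decays exponentially. Hence $\zeta$ and $g$ are $C^\infty$. Also $\zeta=1_S$ at $t=0$ and for $t\geq1$.

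Suppose that there is a solution on $[0,t_0]$. We may assume that $t_0\le1$ and $\frac12\le\kappa\le2$. On $\Omega_k$ we have $\xi=\zeta_k+U_kz_k$, with $z_k\in H_k$ and $z_k(0)=0$. Lemma 2.1 gives $U_k^*x=w_km_kz_k$, where $m_k=\kappa\,m(2^k\zeta_k,|z_k|)$. For $k\ge2$, therefore,

$$z_k'=-\varepsilon z_k+\frac K{\Delta_k}m_{k+1}z_{k+1}-\frac{2^{q+1}K}{\Delta_{k-1}}m_{k-1}P_kz_{k-1}+\frac{\chi_0(\sigma_k(t))}{\Delta_kk^2}e_k. \tag{3.11}$$

By Lemma 2.1, $m_k\le C$ and $m_k|z_k|\le C|z_k|^{q-1}$ at all times. Outside $I_{k-1}$ we have the stronger bound $m_k\le C2^{-(2-q)k}$.

Let $R_k=\max_{[0,t_0]}|z_k|$ and $\eta_k=k^22^{-(2-q)k}$. Since $\xi$ is bounded, $R_k=O(4^k)$. For large $k$, integration of (3.11) and Young's inequality give

$$R_k\le C\bigl(1+R_{k-1}^{q-1}+R_{k+1}^{q-1}\bigr)+C\eta_k(R_{k-1}+R_{k+1})\le C'+\tfrac1{20}(R_{k-1}+R_{k+1}).$$

Let this hold for $k>k_1$. For $a>0$, the sequence $R_k-a5^k$, $k\ge k_1$, has a maximum $D$. If it is attained at some $k>k_1$, the inequality gives $D\le C'+D/10$. Thus $D\le\max\{R_{k_1},2C'\}$. Letting $a\to0$ shows that $\{R_k\}$ is bounded.

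Put $Z_k=z_k(1/k)$ for large $k$. The coupling term containing $m_{k+1}$ in (3.11) is $O(\eta_k)$ outside $I_k$. The one containing $m_{k-1}$ is $O(\eta_k)$ outside $I_{k-2}$. Hence $z_k=O(\eta_k)$ at the left end of $I_k$, and on $I_k$ we have $z_{k+1}'=-\varepsilon z_{k+1}+O(\eta_k)$. Integrating (3.11) over $I_k$ gives

$$Z_k=\Gamma_kZ_{k+1}+k^{-2}e_k+o(k^{-2}),\qquad\Gamma_k=(1+o(1))\frac K{\Delta_k}\int_{I_k}m_{k+1}\,dt.$$

On the middle third of $I_k$, $m_{k+1}=\kappa\,m(1,|z_{k+1}|)$. So $\Gamma_k$ is bounded away from zero. Since $Km(1,0)/3=3$, we also have $\Gamma_k\ge2$ when $|Z_{k+1}|$ is small and $k$ is large. This contradicts Lemma 2.3. $\square$

**Remark 1** The operators of Theorems 3.2 and 3.3 are maximal monotone and have zeros. By [3, Theorem 3.1], the discrete method (1.1) converges strongly for each of them under the conditions recalled in Section 1.

We next apply Theorem 3.1 to doubly nonlinear equations in a Hilbert space. For the rest of this section, $\beta\in C^1(\mathbb R)$ satisfies $0<\inf\beta'\le\sup\beta'<\infty$, and $\gamma=\beta^{-1}$.

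**Corollary 3.4** *The problem*

$$\frac d{dt}\beta(x)+\nabla f(x)=0,\qquad x(0)=x_0$$

*has a local solution in $L^2(0,1)$, for every $x_0$ and every convex $C^1$ function $f$ whose gradient is bounded on bounded sets, if and only if $\beta$ is affine.*

*Proof* If $\beta$ is affine, we use Kōmura's theorem [6, 7]: for a maximal monotone operator $A$ in a Hilbert space, $x'+Ax\ni0$ has a Lipschitz solution from every point of the domain of $A$. If $\beta$ is not affine, $\gamma$ satisfies (g1) and (g2) with $p=2$. Apply Theorem 3.1 with $\xi_0\equiv b_-$, $\kappa=1$ and $\varepsilon=0$. $\square$

Let $H=L^2(0,1)\times\mathbb R$ and $e=(0,1)\in H$. For a primitive $\hat\gamma$ of $\gamma$, put

$$\mathcal E(\xi,r)=\int_0^1\hat\gamma(\xi)+\frac{r^2}2.$$

This energy is strongly convex, and its gradient $(\gamma(\xi),r)$ is Lipschitz. We write $\mathcal N_D$ for the normal cone of a closed convex set $D$, taken to be empty outside $D$.

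**Corollary 3.5** *Suppose that $\beta$ is not affine. There are a bounded closed convex set $D\subset H$ with nonempty interior and a point $z_0$ with $\nabla\mathcal E(z_0)\in D$ such that*

$$-z'(t)\in\mathcal N_{D+te}\bigl(\nabla\mathcal E(z(t))\bigr),\qquad z(0)=z_0 \tag{3.12}$$

*has no absolutely continuous solution on any interval $[0,t_0]$ with $t_0>0$.*

*Proof* Take $\xi_0\equiv b_-$, $x_0=\gamma(\xi_0)$ and $f$ from Theorem 3.1, so that $f(x_0)=0$. Let $z_0=(\xi_0,0)$, and let $D$ be the intersection of the epigraph of $f$ with the closed unit ball about $(x_0,0)$.

Suppose that $z=(\xi,r)$ solves (3.12), and put $x=\gamma(\xi)$. For small $t$ the ball constraint is inactive. Thus

$$f(x(t))\le r(t)-t,\qquad r'\ge0,\qquad\xi'=-r'\nabla f(x).$$

If $r(t)=0$ for some small $t>0$, then $x(t)=x_0$ and $0\le-t$, which is false. Hence $r(t)>0$.

Since $\|\xi'\|\le Cr'$, we can write $\xi(t)=\tilde\xi(r(t))$, with $\tilde\xi$ Lipschitz on a nontrivial interval. A change of variables gives

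$$\tilde\xi(\rho)=\xi_0-\int_0^\rho\nabla f\bigl(\gamma(\tilde\xi(\rho'))\bigr)\,d\rho'.$$

This contradicts Theorem 3.1. $\square$

**Remark 2** Problem (3.12) is a degenerate sweeping process in the sense of Kunze and Monteiro Marques [20]. It is also the rate-independent system $\partial\Psi(z')+\nabla\mathcal E(z)\ni te$, where $\Psi$ is the support function of $-D$. Translating $D$, at the cost of a constant load, makes $\Psi$ comparable to the norm. So the higher smoothness used in [14] in the absence of compactness cannot be weakened to a Lipschitz gradient.

## 4 Examples of solvable problems

The following examples use standard arguments and mark the limits of Section 3. In both, $\varepsilon$ and $Ju$ are bounded and measurable.

**Example 4.1** Let $E=L^p(\mu)$ with $p<2$, and let $A$ be Lipschitz near $x_0$. The space $L^q$ is 2-uniformly smooth, so its duality mapping $J^{-1}$ is Lipschitz [21]. Picard iteration for $\xi=Jx$ then gives a local solution of (1.2). For $p<2$, therefore, Hölder continuity in Theorem 3.2 cannot be improved to Lipschitz continuity. The same argument shows that Theorem 3.3 has no analogue for $p<2$.

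**Example 4.2** Let $E=\ell^p$ and $x_0\ne0$, and let $A$ be monotone, continuous and bounded on bounded sets. We show that (1.2) has a local solution.

Let $Q_n$ be the projection onto the first $n$ coordinates. Carathéodory's theorem gives solutions of

$$\xi_n'+Q_nAx_n+\varepsilon(\xi_n-Q_nJu)=0,\qquad x_n=J^{-1}\xi_n,\qquad\xi_n(0)=Q_nJx_0$$

in the range of $Q_n$. For large $n$ they exist on a common interval $[0,t_0]$, are uniformly Lipschitz, and stay within $\|x_0\|/2$ of $Jx_0$. Along a subsequence, $\xi_n(t)\rightharpoonup\xi(t)$ and $\|\xi_n(t)\|\to r(t)$ for all $t$, and $Ax_n\rightharpoonup a$ in $L^2(0,t_0;\ell^q)$. Thus $\xi'+a+\varepsilon(\xi-Ju)=0$.

Put $x=J^{-1}\xi$ and $d=\frac12(r^2-\|\xi\|^2)\ge0$. Coordinatewise convergence gives $x_n(t)\rightharpoonup\bar x(t)$, where $\bar x=(r/\|\xi\|)^{2-q}x$. In particular $\|\bar x-x\|\le Cd$.

The energy identity for $\xi_n$ shows that $\int_0^t\langle x_n,Ax_n\rangle$ has a limit. Letting $j\to\infty$ and then $n\to\infty$ in $\int_0^t\langle x_n-x_j,Ax_n-Ax_j\rangle\ge0$ shows that this limit is at least $\int_0^t\langle\bar x,a\rangle$. Subtracting the energy identity for $\xi$, we obtain

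$$d(t)\le\int_0^t\bigl(\langle x-\bar x,a-\varepsilon Ju\rangle-2\varepsilon d\bigr)\le C\int_0^td.$$

Hence $d=0$. By uniform convexity $\xi_n(t)\to\xi(t)$ in norm, so $a=Ax$ and $x$ solves (1.2).

**Remark 3** Theorem 3.2, Example 4.2 and Kōmura's theorem settle the question for all spaces $L^p(\mu)$ with $\mu$ $\sigma$-finite and $1<p<\infty$. The equation $(Jx)'+Ax=0$ is locally solvable from every $x_0\ne0$, for every continuous monotone $A$ that is bounded on bounded sets, if and only if $p=2$ or $\mu$ is purely atomic. The answer is the same if only gradients of convex functions are admitted.

## References

1. Kohsaka, F, Takahashi, W: Strong convergence of an iterative sequence for maximal monotone operators in a Banach space. *Abstr. Appl. Anal.* **2004**(3), 239-249 (2004)
2. Nilsrakoo, W, Saejung, S: Strong convergence theorems by Halpern-Mann iterations for relatively nonexpansive mappings in Banach spaces. *Appl. Math. Comput.* **217**, 6577-6586 (2011)
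3. Wu, HC, Cheng, CZ: Modified Halpern-type iterative methods for relatively nonexpansive mappings and maximal monotone operators in Banach spaces. *Fixed Point Theory Appl.* **2014**, 237 (2014)
4. Alber, Y, Ryazantseva, I: *Nonlinear Ill-Posed Problems of Monotone Type*. Springer, Dordrecht (2006)
5. Nemirovsky, AS, Yudin, DB: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983)
6. Kōmura, Y: Nonlinear semi-groups in Hilbert space. *J. Math. Soc. Jpn.* **19**, 493-507 (1967)
7. Brezis, H: *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam (1973)
8. Cominetti, R, Peypouquet, J, Sorin, S: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differ. Equ.* **245**, 3753-3763 (2008)
9. Crandall, MG, Liggett, TM: Generation of semi-groups of nonlinear transformations on general Banach spaces. *Am. J. Math.* **93**, 265-298 (1971)
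10. Grange, O, Mignot, F: Sur la résolution d'une équation et d'une inéquation paraboliques non linéaires. *J. Funct. Anal.* **11**, 77-92 (1972)
11. DiBenedetto, E, Showalter, RE: Implicit degenerate evolution equations and applications. *SIAM J. Math. Anal.* **12**, 731-751 (1981)
12. Colli, P, Visintin, A: On a class of doubly nonlinear evolution equations. *Commun. Partial Differ. Equ.* **15**, 737-756 (1990)
13. Mielke, A, Rossi, R, Savaré, G: Nonsmooth analysis of doubly nonlinear evolution equations. *Calc. Var. Partial Differ. Equ.* **46**, 253-310 (2013)
14. Mielke, A, Theil, F: On rate-independent hysteresis models. *Nonlinear Differ. Equ. Appl.* **11**, 151-189 (2004)
15. Orrieri, C, Scarpa, L, Stefanelli, U: Weak stability by noise for approximations of doubly nonlinear evolution equations. arXiv:2507.17331 (2025)
16. Yorke, JA: A continuous differential equation in Hilbert space without existence. *Funkc. Ekvacioj* **13**, 19-21 (1970)
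17. Godunov, AN: Peano's theorem in Banach spaces. *Funct. Anal. Appl.* **9**, 53-55 (1975)
18. Colombini, F, De Giorgi, E, Spagnolo, S: Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps. *Ann. Sc. Norm. Super. Pisa, Cl. Sci.* (4) **6**, 511-559 (1979)
19. Hundal, HS: An alternating projection that does not converge in norm. *Nonlinear Anal.* **57**, 35-61 (2004)
20. Kunze, M, Monteiro Marques, MDP: Existence of solutions for degenerate sweeping processes. *J. Convex Anal.* **4**, 165-176 (1997)
21. Xu, HK: Inequalities in Banach spaces with applications. *Nonlinear Anal.* **16**, 1127-1138 (1991)
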